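\documentclass[11pt]{article}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{algorithm}{section}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\krylov}{\mathcal{K}}
\newcommand{\class}{\mathcal{F}}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Optimal Worst-Case Rates for Extreme Eigenvalues of Hyperbolic Matrix Polynomials, with and without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

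\begin{document}
\maketitle

\begin{abstract}
We determine how fast an eigenvector for a simple eigenvalue at the end of a spectral zone of a hyperbolic matrix polynomial $F$ of degree $d$ can be computed, in the worst case over all dimensions and all polynomials whose other eigenvalues lie in $d$ given intervals.
The preconditioner approximates the inverse of a fixed definite value $F(\alpha)$, and the initial Rayleigh quotient lies between the wanted eigenvalue and the next one.
Extended LOBPCG with geometrically growing Krylov degree attains an explicit convergence factor, and no deterministic matrix-vector algorithm has a smaller one.
With exact solves, this factor is the extremal value of bounded analytic functions on the complement of the intervals.
Single-vector Krylov methods for companion-type linearizations, including the second-order Arnoldi method, are governed by the Green function instead.
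Their worst-case rate is strictly worse for every $d\ge2$.
The ratio of the asymptotic step counts is unbounded for $d=2$ and can grow exponentially with $d$.
We also characterize all spectra that $F(\alpha)^{-1}F(\beta)$, for real $\beta$, can have when the eigenvalues of $F$ are prescribed. If $F(\beta)$ is definite too, they are described by Horn's inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a matrix polynomial
\[
 F(\lambda)=\sum_{l=0}^dA_l\lambda^{d-l}
\]
with Hermitian $A_l\in\CC^{n\times n}$ and $A_0\succ0$.
It is \emph{hyperbolic} if $x^{\HH}F(\lambda)x$ has $d$ distinct real roots for every $x\ne0$.
Overdamped vibrations lead to such polynomials with $d=2$.
Any degree arises by clearing the denominators in $\lambda B-A+\sum_jC_j/(\sigma_j-\lambda)$, where $A$ is Hermitian, $B,C_j\succ0$, and the poles are real and distinct.
We use the following classical facts \cite[\S\S31--32]{markus}.
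\begin{enumerate}
\item The ordered roots are continuous functions of $x$. Their ranges are $d$ disjoint compact intervals, the \emph{spectral zones}.
\item Each zone contains $n$ eigenvalues of $F$, counted with multiplicity, and they are semisimple.
\item If $\rho(x)$ is the root in a given zone and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues in that zone, then
\begin{equation}\label{eq:minmax}
 \lambda_i=\min_{\dim\mathcal X=i}\ \max_{0\ne x\in\mathcal X}\rho(x).
\end{equation}
\end{enumerate}
We want the eigenpair of $\lambda_1$, assuming $\lambda_1<\lambda_2$. The other end of the zone is treated by reflection.
Fix a shift $\alpha\in\RR\cup\{\infty\}$ outside the zones, so that $F(\alpha)$ is definite, where $F(\infty):=A_0$.
Let $K\succ0$ be a preconditioner for which the moduli of the eigenvalues of $KF(\alpha)$ have ratio at most $\chi$.
Thus $\chi=1$ means exact solves.

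By \eqref{eq:minmax}, Knyazev's LOBPCG \cite{knyazev} and its extension by Krylov subspaces can be applied in two ways.
One can iterate on $F$ itself, as Liang and Li \cite{liangli} and Szyld and Xue \cite{szyldxue} do.
Or one can pass to a definite pair of size $dn$ and use the method of Kressner, Milolo\v za Pandur and Shao \cite{kms}.
Building on Ovtchinnikov \cite{ovt} and Golub and Ye \cite{golubye}, Benner and Liang \cite{bl} gave a local analysis that covers both routes, and Shen and Liang \cite{shenliang} refined the estimates.
The resulting rates are functions of the spectrum of the matrix $KF(\lambda_1)$.

This leaves two questions.
What do the eigenvalues of the polynomial say about the spectrum of that matrix?
And which of the two routes is faster?
For a linear system with a normal matrix known only through its products, polynomial filters are optimal in the worst case up to a constant factor in the number of products \cite{chen}; see also \cite{dem}.
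Their rate is given by a Green function \cite{dtt}.
One might therefore expect shift-and-invert Lanczos on a linearization to be essentially optimal, and even more so the second-order Arnoldi method of Bai and Su \cite{baisu}, which projects $F$ itself. We show that neither is.

To state the results, put
\begin{equation}\label{eq:mobius}
 z(\lambda)=\varsigma\,\frac{\lambda-\beta}{\lambda-\alpha},\quad \varsigma=\sign(\beta-\alpha),
 \qquad\text{or}\qquad z(\lambda)=\lambda-\beta\quad\text{if }\alpha=\infty,
\end{equation}
with $\beta=\lambda_1$.
Enclose the zones in disjoint compact intervals that avoid $\alpha$, and shorten the first one so that it contains $\lambda_2,\dots,\lambda_n$ but not $\lambda_1$.
Let $E_1,\dots,E_d$ be the images of these intervals under $z$, all of positive length, and let $E$ be their union.
Denote the endpoints of $E_j$ by $a_j,b_j$ with $|a_j|<|b_j|$, and set
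\begin{equation}\label{eq:theta}
 \kappa=\chi\prod_{j=1}^d\frac{b_j}{a_j}=\chi\exp\int_E\frac{dt}{|t|},
 \qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
The worst case is taken over all $n$, all $F$ and $K$ compatible with these data, and all starting vectors with $z(\rho(x_0))\le\bar\rho$, where $0<\bar\rho<a_1$ is fixed.
We prove the following.
\begin{enumerate}
\item \emph{The possible spectra} (Theorem~\ref{thm:factor}).
Prescribe all eigenvalues of $F$, and let $\beta\neq\alpha$ be any real number.
The possible spectra of $F(\alpha)^{-1}F(\beta)$ are exactly those of a symmetrized product of $d$ Hermitian matrices, one for each zone.
For $\beta$ outside the zones, they are given by Horn's inequalities.
\item \emph{The optimal rate} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Extended LOBPCG with geometrically growing Krylov degree has error at most $k^{O(1)}\theta^{2k}$ after $k$ applications of $K$.
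Every deterministic algorithm that returns a vector after $k$ matrix-vector queries has worst-case error at least a constant times $\theta^{2k}$.
Only the total logarithmic length of the intervals enters $\theta$. The gaps between them do not.
\item \emph{The cost of linearization} (Theorems~\ref{thm:lin} and~\ref{thm:compare}).
Let $\chi=1$, and let $g$ be the value at $0$ of the Green function of the complement of $E$ with pole at $\infty$.
For single-vector Krylov methods on companion-type linearizations, even with the best extraction from the span of all block components, the factor is $e^{-g}$ in place of $\theta$.
For $d\ge2$ we always have $\theta<e^{-g}$, and $\log(1/\theta)/g$ can be exponentially large in $d$.
\end{enumerate}

For $d=1$ and $\chi=1$, both factors reduce to the classical Chebyshev factor.
Several of our tools are borrowed.
The estimate for one cycle follows the approach of \cite{golubye,liangli}.
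The lower bound adapts the resisting oracle and the tridiagonal example of convex optimization \cite{ny,nesterov}.
The extremal function in Theorem~\ref{thm:compare} and the proof of its extremality are modeled on Pommerenke's computation of the analytic capacity of real sets \cite{pommerenke}.
Gurvits and Rodman \cite{gr} derived Horn-type inequalities for hyperbolic matrix polynomials in a different setting, that of convex combinations of two polynomials.
Proving that two spectral problems are equivalent by deforming one into the other is in the spirit of \cite{amw}.
We know of no earlier characterization as in item~1, and of no earlier optimality or separation theorem for $d\ge2$.

Section~\ref{sec:generic} treats methods that work on $F$ itself, for any degree.
Section~\ref{sec:appl} turns to linearizations and to quadratic problems.
Section~\ref{sec:examples} contains three examples, the last of which shows that the condition on $x_0$ cannot be replaced by a random start.
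Section~\ref{sec:concl} concludes, and two longer arguments are placed in Appendices~\ref{app:scale} and~\ref{app:claim}.

\subparagraph{Notation.}
We write $\krylov_m(A,x)=\subspan\{x,Ax,\dots,A^mx\}$, and $|Z|=(Z^2)^{1/2}$ for Hermitian $Z$.
Norms are Euclidean or spectral, and $\angle(x,y)\in[0,\pi/2]$ is the angle between two lines.
For $t\in\RR^d$ let $p_t(z)=\prod_j(z-t_j)$. In particular, $p_a$ and $p_b$ are formed from the endpoints of the $E_j$.
For a polynomial $q$, put $\|q\|_E=\max_E|q|$.
The relation $X\lesssim Y$ means $X\le cY$ with a constant $c>0$ that depends only on $E,\chi,\bar\rho$, and $X\sim Y$ means $X\lesssim Y\lesssim X$.
The numbers $c_0,c_1,\dots$ are constants of the same kind. None of them depends on $n$.

\section{Generic Hyperbolic Framework}\label{sec:generic}
Algorithm~\ref{alg:locg} is the method $\mathrm{LOCG}(1,m_e)$ of \cite{bl}, except that the degree may change from cycle to cycle.
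A \emph{step} consists of one application of $K$ and the products of one new vector with $A_0,\dots,A_d$.
Cycle $i$ costs $m_i$ steps.

\begin{algorithm}[ht]
\caption{Single-vector extended LOBPCG with Krylov degrees $m_0,m_1,\dots$}\label{alg:locg}
\begin{algorithmic}[1]
\State choose $x_0\ne0$ and put $x_{-1}=0$;
\For{$i=0,1,\dots$}
\State $\rho_i=\rho(x_i)$;
\State let $x_{i+1}$ minimize $\rho$ on $\krylov_{m_i}(KF(\rho_i),x_i)+\subspan\{x_{i-1}\}$;
\EndFor
\end{algorithmic}
\end{algorithm}

We begin with a normalization.
For finite $\alpha$ and real $\beta\ne\alpha$, the expression $\pm(1-\varsigma z)^dF(\lambda(z))$ is a polynomial in the variable \eqref{eq:mobius}.
Its leading and constant coefficients are, up to sign, $F(\alpha)$ and $F(\beta)$.
With the right sign it is hyperbolic, and its roots and eigenvalues are the images under $z$ of those of $F$.
This transformation is reversible.
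It changes neither the span of the coefficients nor the iterates of Algorithm~\ref{alg:locg}, because $z$ is increasing on each zone.
For $\alpha=\infty$ it is a translation.
A congruence with $K^{1/2}$ and a scaling then remove the preconditioner.
Hence in the analysis we may use the \emph{normal form}
\begin{equation}\label{eq:normal}
 \alpha=\infty,\qquad\beta=0,\qquad K=I,\qquad I\preceq A_0\preceq\chi I,
\end{equation}
and we call the variable $z$. The algorithm itself does not need to know $\beta$.

For $\chi=1$, the matrix $F(\alpha)^{-1}F(\beta)$ has become $F(0)$, up to sign and similarity.
If $n=1$, then $(-1)^dF(0)$ is the product of the roots. The first theorem is the matrix version of this formula.

\begin{theorem}\label{thm:factor}
Let $z^{(1)},\dots,z^{(d)}\in\RR^n$, and let $J_j$ be the smallest interval containing the entries of $z^{(j)}$.
Suppose that the $J_j$ are disjoint and are numbered by nondecreasing distance from $0$.
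Put $s_1=1$, let $s_j$ be the sign of the points of $J_j$ for $j\ge2$, and put $s=s_1\cdots s_d$.
For $\nu\in\RR^n$ the following are equivalent.
\begin{enumerate}
\item There is a hyperbolic $F$ with $A_0=I$ whose zones carry the eigenvalues $z^{(1)},\dots,z^{(d)}$, and for which $(-1)^dF(0)$ has the eigenvalues $\nu$.
\item There are Hermitian matrices $Z_j$ with eigenvalues $z^{(j)}$ such that
\[
 s\,|Z_d|^{1/2}\cdots|Z_2|^{1/2}\,Z_1\,|Z_2|^{1/2}\cdots|Z_d|^{1/2}
\]
has the eigenvalues $\nu$.
\end{enumerate}
If $0\notin J_1$, they are also equivalent to the following.
\begin{enumerate}
\item[3.] All $\nu_i$ have the sign of $\prod_jz^{(j)}_1$, and $\log|\nu|$ is the spectrum of a sum of $d$ Hermitian matrices with spectra $\log|z^{(1)}|,\dots,\log|z^{(d)}|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call the data $(z^{(1)},\dots,z^{(d)};\nu)$ \emph{realizable} if item~1 holds.
The main point is Lemma~\ref{lm:scale}: realizability is preserved when the zones are rescaled independently, as long as they stay disjoint and keep their order.
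We use it to pull the zones infinitely far apart, where the polynomial splits into $d$ linear pencils.

First, item~2 is equivalent to this condition:
\begin{quote}
(P)\quad There are Hermitian $P_0,\dots,P_d$ with $P_1,\dots,P_{d-1}\succ0$ and $P_d=I$ such that $P_j^{-1}P_{j-1}$ has the eigenvalues $s_jz^{(j)}$ for all $j$, and $sP_0$ has the eigenvalues $\nu$.
\end{quote}
Indeed, put $Y_d=I$ and
\[
 P_{j-1}=s_jY_jZ_jY_j^{\HH}\quad(j\ge1),\qquad Y_{j-1}=Y_j|Z_j|^{1/2}\quad(j\ge2).
\]
For $j=d,\dots,1$, these relations define the $P_j$ from the $Z_j$, or conversely.
They give $P_j=Y_jY_j^{\HH}$ for $j\ge1$, so $P_j^{-1}P_{j-1}$ is similar to $s_jZ_j$.

For $R>1$, any monic Hermitian polynomial can be written as
\begin{equation}\label{eq:FR}
 F_R(z)=\sum_{l=0}^dP_l\,z^l\prod_{j>l}(-s_jR^{j-1}),\qquad P_d=I.
\end{equation}
Then $(-1)^dF_R(0)=sR^{d(d-1)/2}P_0$.
Substitute $z=s_jR^{j-1}\zeta$.
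The scalar factor of $P_l\zeta^l$ is $-s_js_lR^{j-l}$ times that of $P_{l-1}\zeta^{l-1}$.
Let $\pi_j$ be the factor of $P_j\zeta^j$. If the $P_l$ stay bounded as $R\to\infty$, then
\begin{equation}\label{eq:split}
 \pi_j^{-1}F_R(s_jR^{j-1}\zeta)=\zeta^{j-1}(\zeta P_j-P_{j-1})+O(R^{-1})
\end{equation}
coefficientwise.

Suppose that item~1 holds.
The intervals $R^{j-1}J_j$ are disjoint and in the same order as the $J_j$.
By Lemma~\ref{lm:scale} there is a hyperbolic $F_R$ with eigenvalues $R^{j-1}z^{(j)}$ for which $sP_0$, defined by \eqref{eq:FR}, has the eigenvalues $\nu$.
For a unit vector $x$, the roots of $x^{\HH}F_R(z)x$ are $R^{j-1}t_j$ with $t_j\in J_j$.
Vieta's formulas give
\[
 x^{\HH}P_lx=\prod_{j>l}s_jt_j+O(R^{-1}),
\]
uniformly in $x$.
Thus the $P_l$ are bounded, and for $l\ge1$ and large $R$ they are uniformly positive definite.
Pass to a limit along a sequence $R\to\infty$.
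The determinant of the left side of \eqref{eq:split} has $n(j-1)$ roots that tend to $0$, the $n$ fixed roots $s_jz^{(j)}$, and further roots that tend to $\infty$.
By Hurwitz's theorem the limit satisfies (P).

Conversely, take $P_l$ as in (P) and define $F_R$ by \eqref{eq:FR}.
For large $R$ and all unit $x$, \eqref{eq:split} shows that $x^{\HH}F_R(z)x$ changes sign across $R^{j-1}J_j'$, where $J_j'$ is a fixed small neighborhood of $J_j$.
So $F_R$ is hyperbolic, with its zones in the same order as the $J_j$.
Multiply the eigenvalues in zone $j$ by $R^{1-j}$, and those of $(-1)^dF_R(0)$ by $R^{-d(d-1)/2}$.
By \eqref{eq:split}, the resulting data converge to $(z^{(1)},\dots,z^{(d)};\nu)$.
By Lemma~\ref{lm:scale}, they are realizable for large $R$, and so is their limit.

Finally let $0\notin J_1$, so that $P_0$ is definite and the sign of $\nu$ is as stated.
Given that sign, (P) holds if and only if there are matrices $X_j$ with singular values $|z^{(j)}|^{1/2}$ such that $X_d\cdots X_1$ has singular values $|\nu|^{1/2}$.
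In one direction take $X_j=P_j^{-1/2}|P_{j-1}|^{1/2}$, and in the other take $|P_{j-1}|=(X_d\cdots X_j)(X_d\cdots X_j)^{\HH}$.
Klyachko's theorem \cite{klyachko} states that positive tuples are the singular values of $d$ invertible complex matrices and of their product if and only if their logarithms are the spectra of $d$ Hermitian matrices and of their sum.
This gives item~3.
\end{proof}

\begin{remark}\label{rk:real}
The spectra of sums in item~3 are described by the trace identity and Horn's finite list of linear inequalities, by work of Klyachko and of Knutson and Tao; see \cite{fulton}.
Theorem~\ref{thm:factor} also holds for real symmetric matrices. The proof is the same, with the real version of Klyachko's theorem from \cite{amw}.
\end{remark}

We now turn to convergence rates.
Let $E_1=[a_1,b_1]$ with $0<\bar\rho<a_1<b_1$, and let $[0,b_1],E_2,\dots,E_d$ be disjoint, as in Section~\ref{sec:intro}.
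Let $\class(E,\chi)$ consist of all hyperbolic polynomials of degree $d$ and any size $n\ge2$ with the following properties:
$I\preceq A_0\preceq\chi I$;
one zone contains the simple eigenvalue $0$ and has its other eigenvalues in $E_1$;
the remaining zones lie in $E_2,\dots,E_d$, one in each.
The roots of $x^{\HH}F(z)x$ are $\rho(x)\in[0,b_1]$ and $\rho^{(j)}(x)\in E_j$ for $j\ge2$.
Thus $\rho(x)$ is the eigenvalue error of $x$.
Let $u$ be a unit vector with $F(0)u=0$.

By Vieta's formulas, $\|A_l\|\lesssim1$.
With a fixed choice of sign in $H(\mu)=\pm F(\mu)$, we have for $0\le\mu\le b_1$
\begin{equation}\label{eq:form}
 x^{\HH}H(\mu)x=(\rho(x)-\mu)\,w(x,\mu),\qquad
 w(x,\mu)=x^{\HH}A_0x\prod_{j\ge2}|\rho^{(j)}(x)-\mu|\sim\|x\|^2 .
\end{equation}
The worst-case rate depends only on the extreme cases of Theorem~\ref{thm:factor}.
These follow directly from \eqref{eq:form}, also for $\chi>1$.
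We claim no novelty for this elementary estimate; compare \cite{liangli} for $d=2$.

\begin{lemma}\label{lm:basic}
Let $F\in\class(E,\chi)$ and $0\le\mu\le\bar\rho$.
The eigenvalues $\nu_1\le\dots\le\nu_n$ of $H(\mu)$ satisfy
\begin{equation}\label{eq:nu}
 -\nu_1\sim\mu,\qquad |p_a(\mu)|\le\nu_2\le\nu_n\le\chi|p_b(\mu)|.
\end{equation}
Every $x\ne0$ satisfies $\rho(x)\sim\sin^2\angle(x,u)$.
If $\rho(x)=\mu$ and $v$ is an eigenvector of $H(\mu)$ for $\nu_1$, then
\begin{equation}\label{eq:angles}
 \tan^2\angle(x,v)\lesssim\mu,\qquad \sin\angle(u,v)\lesssim\mu .
\end{equation}
\end{lemma}
\begin{proof}
The bounds for $\nu_1$ and $\nu_n$ follow from \eqref{eq:form}, since $0\le\rho\le b_1$ and $\rho(u)=0$.
By \eqref{eq:minmax}, every two-dimensional subspace contains a vector with $\rho\ge a_1$. This gives the bound for $\nu_2$.
In particular, $\nu_2\sim\nu_n\sim1$.
For unit $x$, the case $\mu=0$ yields $\rho(x)\sim x^{\HH}H(0)x\sim\sin^2\angle(x,u)$.
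If $\rho(x)=\mu$, then
\[
 0=x^{\HH}H(\mu)x\ge\nu_1\cos^2\angle(x,v)+\nu_2\sin^2\angle(x,v).
\]
Finally, $\nu_2\sin\angle(u,v)\le\|H(\mu)u\|=\|(H(\mu)-H(0))u\|\lesssim\mu$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $F\in\class(E,\chi)$ and $\rho(x_0)\le\bar\rho$.
Run Algorithm~\ref{alg:locg} with $m_i=\lceil(4/3)^{i+1}\rceil$ for a total of $k\ge1$ steps, shortening the last cycle if necessary.
Then the resulting vector $x$ satisfies
\[
 \rho(x)\lesssim k^{c_0}\,\theta^{2k},
\]
with $\theta$ as in \eqref{eq:theta}.
\end{theorem}
\begin{proof}
We may assume that no $\rho_i$ vanishes.
Consider a cycle of degree $m\ge1$ from the unit vector $x_i$.
Write $\mu=\rho_i$, $H=H(\mu)$ and $r=Hx_i$.
Since $(H-\nu_1I)(H-\nu_2I)\succeq0$ and $x_i^{\HH}Hx_i=0$, we have $\|r\|^2\ge-\nu_1\nu_2\gtrsim\mu$.
Choose a constant $\tau>0$ with $\tau\|H\|\le1$.
The vector $y=x_i-\tau r$ satisfies $\|y\|\le2$ and $y^{\HH}Hy\le-\tau\|r\|^2$.
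By \eqref{eq:form}, $\mu-\rho(y)\gtrsim\mu$, and so
\begin{equation}\label{eq:linear}
 \rho_{i+1}\le(1-c_1)\rho_i .
\end{equation}

Next let $\theta_\mu$ be given by \eqref{eq:theta} with $\chi p_b(\mu)/p_a(\mu)$ in place of $\kappa$.
It is a smooth positive function on $[0,\bar\rho]$, and $\theta_0=\theta$.
Let $q$ be the Chebyshev polynomial of degree $m$ for the interval $[\,|p_a(\mu)|,\chi|p_b(\mu)|\,]$, normalized by $q(0)=1$.
Then $|q|\le2\theta_\mu^m$ on that interval, and $q(\nu_1)\ge1$.
By Lemma~\ref{lm:basic},
\[
 \sin\angle(q(H)x_i,u)\le\tan\angle(q(H)x_i,v)+\sin\angle(v,u)\lesssim\theta_\mu^m\sqrt\mu+\mu .
\]
Hence $\rho_{i+1}\le c_2\rho_i\max\{\theta_\mu^{2m},\rho_i\}$, where we may take $c_2\ge1$.
With $\omega=-2\log\theta$ and $t_i=-\log(c_2\rho_i)$, it follows that
\begin{equation}\label{eq:rec}
 t_{i+1}\ge t_i+\min\{\,m(\omega-c_3\rho_i)-\log c_2,\ t_i\,\}.
\end{equation}

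By \eqref{eq:linear}, there is a constant $i_0$ such that for all $i\ge i_0$
\[
 t_i\ge1,\qquad m_i(\omega-c_3\rho_i)-\log c_2\ge\tfrac12\omega m_i,\qquad m_{i+1}\le\tfrac75m_i .
\]
Consider a full cycle with $i\ge i_0$.
If $t_i<\omega m_i$, then $t_{i+1}\ge\frac32t_i$, so $t_i/m_i$ grows by a factor of at least $15/14$.
If $t_i\ge\omega m_i$, then $t_{i+1}\ge\frac32\omega m_i\ge\omega m_{i+1}$.
Therefore $t_i\ge\omega m_i$ from some constant index $i_1$ on.
From then on $m_i\rho_i\lesssim1$, and \eqref{eq:rec} gives $t_{i+1}\ge t_i+\omega m-c_4$ for every $m\le m_i$.
The cycles before $i_1$ use a bounded number of steps, and there are $O(1+\log k)$ cycles in all.
Summing over the cycles proves the theorem.
\end{proof}

The proof does not use $x_{i-1}$, so the theorem holds for extended steepest descent as well.
Could a method do better by using the coefficients separately, instead of only the combinations $F(\rho_i)$?
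Put
\[
 \mathcal V_0=\subspan\{x_0\},\qquad \mathcal V_{k+1}=\mathcal V_k+\sum_{l=0}^dKA_l\mathcal V_k .
\]
The dimension of $\mathcal V_k$ may grow exponentially with $k$.
We also consider arbitrary deterministic algorithms.
Such an algorithm knows $E,\chi,K,x_0$ and the eigenvalue $0$.
It chooses $k$ query vectors $v$ adaptively, receives $A_0v,\dots,A_dv$ for each of them, and returns a vector $x\ne0$.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and every deterministic algorithm with $k$ queries, there are $F\in\class(E,\chi)$ of size $2k+3$ and $x_0$ with $\rho(x_0)\le\bar\rho$ such that
\[
 \rho(x)\gtrsim\theta^{2k}
\]
holds for the output $x$ of the algorithm, and also for every nonzero $x\in\mathcal V_k$.
\end{theorem}
\begin{proof}
Let $N=k+1$, and let $e_0,\dots,e_N$ be orthonormal vectors to be chosen later.
Let $T$ act on $\subspan\{e_1,\dots,e_N\}$ by the matrix
\[
 \frac14\begin{bmatrix}2&-1&&\\-1&\ddots&\ddots&\\&\ddots&2&-1\\&&-1&2-\theta\end{bmatrix},
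\]
and let it vanish on the orthogonal complement. Put $\Pi=I-e_0e_0^{\HH}$.
In the coordinates $\xi_j=e_j^{\HH}x$ on that span, the quadratic forms of $4T$ and $4(\Pi-T)$ are
$|\xi_1|^2+\sum_{j=1}^{N-1}|\xi_j\mp\xi_{j+1}|^2+(1\mp\theta)|\xi_N|^2$.
Hence
\begin{equation}\label{eq:T}
 T\succeq\tfrac14e_1e_1^{\HH},\qquad \Pi-T\succeq\tfrac14e_1e_1^{\HH}.
\end{equation}
Since $2-\theta-\theta^{-1}=-4/(\kappa-1)$, the vector $y=\sum_{j=1}^N\theta^je_j$ satisfies
$(I+(\kappa-1)T)y=\frac{\kappa-1}4e_1$.
Put $h=\frac{\kappa-1}4p_a(0)$ and
\begin{equation}\label{eq:f}
 f(z)=z\prod_{j\ge2}\Bigl(z-\frac{a_j+b_j}2\Bigr).
\end{equation}
For a small constant $\varepsilon>0$ define
\[
 F(z)=f(z)e_0e_0^{\HH}+p_a(z)(\Pi-T)+\chi p_b(z)T
 +\varepsilon h\bigl(\varepsilon\theta\,e_0e_0^{\HH}-e_0e_1^{\HH}-e_1e_0^{\HH}\bigr).
\]
Its leading coefficient $I+(\chi-1)T$ lies between $I$ and $\chi I$.
Since $\chi p_b(0)=\kappa p_a(0)$, we have $F(0)(e_0+\varepsilon y)=0$.

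We check that $F\in\class(E,\chi)$.
Let $t$ be $b_1$ or an endpoint of one of $E_2,\dots,E_d$.
Then $f(t)\ne0$. The numbers $p_a(t)$ and $p_b(t)$ vanish or have the sign of $f(t)$, and they do not both vanish.
By \eqref{eq:T}, the sum of the first three terms of $F(t)$, multiplied by that sign, is at least $c_5(e_0e_0^{\HH}+e_1e_1^{\HH})$.
So $F(t)$ is semidefinite with the sign of $f(t)$, for $\varepsilon$ small independently of $N$.
The matrix $F(0)$ is semidefinite with the sign of $p_a(0)$, because this is true on $e_0^\perp$ and $e_0+\varepsilon y$ is in its kernel.
Consequently $x^{\HH}F(z)x$ has a root in each of the disjoint intervals $[0,b_1],E_2,\dots,E_d$, and $F$ is hyperbolic.
For $x\perp e_0$, this polynomial is a nonnegative combination of $p_a$ and $p_b$, so $\rho(x)\ge a_1$.
By \eqref{eq:minmax}, the second eigenvalue in the first zone is at least $a_1$. Thus $F\in\class(E,\chi)$.

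Take $x_0=e_0$. By Lemma~\ref{lm:basic}, $\rho(x_0)\lesssim\varepsilon^2$, so $\rho(x_0)\le\bar\rho$ for small $\varepsilon$.
Every nonzero $x\perp e_N$ satisfies
\[
 \rho(x)\sim\sin^2\angle(x,u)\ge|e_N^{\HH}u|^2=\frac{\varepsilon^2\theta^{2N}}{1+\varepsilon^2\|y\|^2}\gtrsim\theta^{2k}.
\]
Each $A_l$ is a multiple of $I$ plus a matrix that is tridiagonal on $\subspan\{e_0,\dots,e_N\}$ and zero on its orthogonal complement.
Hence $\mathcal V_k\perp e_N$.

It remains to choose the $e_j$. Fix $e_0$.
When the algorithm submits its $i$th query $v_i$, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $v_1,\dots,v_i$.
Treat the output as query number $N$. There is room for this in dimension $2k+3$.
Then $v_i\perp e_j$ for all $j\ge i$.
The products $A_lv_i$ therefore depend only on $v_i,e_0,\dots,e_i$ and are unaffected by the later choices.
The output is orthogonal to $e_N$, as required.
\end{proof}

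Together, the last two theorems show that the worst-case number of steps needed to reach the error $\delta$ is
\begin{equation}\label{eq:count}
 (1+o(1))\,\frac{\log(1/\delta)}{2\log(1/\theta)}\qquad(\delta\to0),
\end{equation}
and that Algorithm~\ref{alg:locg} achieves it without knowing $E$ or $\chi$.

\section{Application to Linearizations and Quadratic Polynomials}\label{sec:appl}
\subsection{Companion-Type Linearizations}
In this section solves with $F(\alpha)$ are exact, so $\chi=1$.
The companion matrix $L$ of $F$ acts on $(\CC^n)^d$ by
\[
 L(y_0,\dots,y_{d-1})=\Bigl(y_1,\dots,y_{d-1},\,-A_0^{-1}\sum_{l=1}^dA_ly_{d-l}\Bigr).
\]
It has a basis of eigenvectors $\Lambda(\lambda)\otimes x$, where $F(\lambda)x=0$ and $\Lambda(\lambda)=(1,\lambda,\dots,\lambda^{d-1})^{\TT}$.
We call $M(\lambda I-L)(S\otimes I_n)$ a \emph{companion-type linearization} if $M$ and $S\in\CC^{d\times d}$ are nonsingular.
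This covers all linearizations in the space $\mathbb L_1$ of \cite{mmmm}, among them the usual Hermitian ones.

A single-vector shift-and-invert method starts from a vector $\phi\otimes x_0$ with $0\ne\phi\in\CC^d$.
Up to the factor $S\otimes I_n$, it generates with $k$ solves the space
$\krylov_k((L-\alpha I)^{-1},\phi\otimes x_0)$, or $\krylov_k(L,\phi\otimes x_0)$ if $\alpha=\infty$.
Let $\mathcal W_k(\phi)\subset\CC^n$ be the span of all blocks of all vectors in this space.
The approximate eigenvectors of $F$ delivered by Lanczos or Arnoldi lie in $\mathcal W_k(\phi)$.
So do those of extended LOBPCG on the pencil, when it is preconditioned by the inverse of the pencil at $\alpha$.
The second-order Arnoldi method \cite{baisu} projects $F$ onto a whole space of this form.

The normal form \eqref{eq:normal} respects this construction.
For finite $\alpha$ there is a nonsingular $S_0$ with $S_0\Lambda(\lambda)=(\lambda-\alpha)^{d-1}\Lambda(z(\lambda))$.
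Comparing eigenpairs shows that the new companion matrix is $(S_0\otimes I)z(L)(S_0\otimes I)^{-1}$, and $z(L)$ is an affine function of $(L-\alpha I)^{-1}$.
The factor $S_0\otimes I$ only changes $\phi$.

Let $\Omega=(\CC\cup\{\infty\})\setminus E$, let $g_\Omega(\cdot,\zeta)$ be its Green function with pole $\zeta$, and put $g=g_\Omega(0,\infty)$.
We use the Bernstein--Walsh inequality and its asymptotic sharpness \cite{ransford,dtt}:
\begin{equation}\label{eq:BW}
 |q(0)|\le e^{g\deg q}\|q\|_E,\qquad
 \min_{\deg q\le k,\ q(0)=1}\|q\|_E=e^{-gk+o(k)} .
\end{equation}
It is classical that $g$ governs Krylov methods for a Hermitian matrix with this spectrum.
The point of the next theorem is that recombining the blocks does not help in the worst case.

\begin{theorem}\label{thm:lin}
\begin{enumerate}
\item For every $k\ge1$ there are $F\in\class(E,1)$ and $x_0$ with $\rho(x_0)\le\bar\rho$ such that
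\[
 \rho(x)\gtrsim k^{-d}e^{-2gk}\qquad\text{for all $\phi\ne0$ and all nonzero $x\in\mathcal W_k(\phi)$}.
\]
\item Let $F\in\class(E,1)$, $\rho(x_0)\le\bar\rho$ and $\phi=\Lambda(\rho(x_0))$.
Then the minimum of $\rho$ on $\mathcal W_k(\phi)$ is at most $e^{-2gk+o(k)}$, uniformly in $F$ and $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q=E_1\times\dots\times E_d$.
Let $Q_k\subset Q$ be the product grid formed by the $k+1$ Chebyshev zeros of each $E_j$.
With $f$ as in \eqref{eq:f}, take
\[
 F(z)=\diag\bigl(f(z),\ (p_t(z))_{t\in Q_k}\bigr),\qquad
 x_0=\bigl(1,\ \varepsilon|Q_k|^{-1/2},\dots,\varepsilon|Q_k|^{-1/2}\bigr)^{\TT}.
\]
Then $F\in\class(E,1)$ and $u$ is the first coordinate vector.
For a small constant $\varepsilon$, Lemma~\ref{lm:basic} gives $\rho(x_0)\le\bar\rho$.

Normalize $\|\phi\|=1$, and regard $\phi=(\phi_0,\dots,\phi_{d-1})$ as the functional $z^l\mapsto\phi_l$ on polynomials of degree less than $d$.
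For a monic scalar $p$ of degree $d$, the sequence $\phi(z^l\bmod p)$ obeys the companion recurrence of $p$.
So for each $x\in\mathcal W_k(\phi)$ there is a polynomial $q$ of degree at most $k+d-1$ with the following property:
the coordinate of $x$ at a diagonal entry $p$ of $F$ is $\phi(q\bmod p)$ times that of $x_0$.

Put $\Psi(t)=\phi(q\bmod p_t)$ and $M=\max_Q|\Psi|$.
The function $\Psi$ is a polynomial of degree at most $k$ in the coefficients of $p_t$, hence of degree at most $k$ in each $t_j$.
The normalized Chebyshev polynomials $1,\sqrt2T_1,\dots,\sqrt2T_k$ are orthonormal for the uniform probability measure on the zeros of $T_{k+1}$.
Their squares add up to at most $2k+1$ on $[-1,1]$.
Expanding $\Psi$ in their tensor products and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:grid}
 M^2\le(2k+1)^d\,|Q_k|^{-1}\sum_{t\in Q_k}|\Psi(t)|^2 .
\end{equation}

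For $s\in Q$ let $\eta_j(s)=\phi\bigl(\prod_{i\ne j}(z-s_i)\bigr)$.
This is a nonzero polynomial in $s$, so $\max_{s\in Q}\min_j|\eta_j(s)|>0$.
That maximum is continuous in $\phi$ on the unit sphere.
Hence we can choose $s\in Q$ with $|\eta_j(s)|\gtrsim1$ for all $j$.
Let $\tilde q=q-(q\bmod p_s)$, which vanishes at every $s_i$.
If $t\in Q$ differs from $s$ only in coordinate $j$, Lagrange interpolation gives
\[
 \Psi(t)-\Psi(s)=\phi(\tilde q\bmod p_t)=\frac{\tilde q(t_j)\,\eta_j(s)}{\prod_{i\ne j}(t_j-s_i)} .
\]
Thus $\|\tilde q\|_E\lesssim M$, and \eqref{eq:BW} gives $|\tilde q(0)|\lesssim e^{gk}M$.
The roots of $f$ are $0$ and fixed points of $E$.
Interpolating at them, we obtain
\[
 |u^{\HH}x|=|\phi(q\bmod f)|=|\Psi(s)+\phi(\tilde q\bmod f)|\lesssim e^{gk}M .
\]
In particular, $M>0$ if $x\neq0$.
By \eqref{eq:grid}, the part of $x$ orthogonal to $u$ has squared norm at least $\varepsilon^2(2k+1)^{-d}M^2$.
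Therefore $\sin^2\angle(x,u)\gtrsim k^{-d}e^{-2gk}$, and item~1 follows from Lemma~\ref{lm:basic}.

In the situation of item~2, let $q$ be a real polynomial with $q(0)=1$.
We claim that the first block $x$ of $q(L)(\phi\otimes x_0)$ satisfies
\begin{equation}\label{eq:claim}
 x=\xi u+e,\qquad |\xi|\gtrsim\|x_0\|,\qquad \|e\|\lesssim\|q\|_E\|x_0\| .
\end{equation}
The claim is proved in Appendix~\ref{app:claim}.
For small $\|q\|_E$ it gives $x\ne0$ and $\rho(x)\lesssim\|q\|_E^2$.
The minimizer in \eqref{eq:BW} can be taken real, so item~2 follows.
\end{proof}

For these methods, then, the count \eqref{eq:count} holds with $g$ in place of $\log(1/\theta)$.
The two exponents are related exactly.

\begin{theorem}\label{thm:compare}
Let $\chi=1$, and let $\zeta_1=\infty,\zeta_2,\dots,\zeta_d$ be the solutions of $p_b/p_a=1$ on the Riemann sphere, with multiplicity.
They lie in $\Omega$, and
\begin{equation}\label{eq:sum}
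 \log\frac1\theta=g+\sum_{j=2}^dg_\Omega(0,\zeta_j).
\end{equation}
In particular, $\theta<e^{-g}$ whenever $d\ge2$. Moreover,
\begin{equation}\label{eq:ahlfors}
 \theta=\max\{\,|\varphi(0)|:\ \varphi\text{ holomorphic on }\Omega,\ |\varphi|<1,\ \varphi(\infty)=0\,\}.
\end{equation}
\end{theorem}
\begin{proof}
The rational function $w=p_b/p_a$ has degree $d$ and maps $E$ into $[-\infty,0]$.
Every convex combination of $p_a$ and $p_b$ has a root in each $E_j$, and hence no other roots.
So $w^{-1}([-\infty,0])=E$.
With the principal square root,
\[
 \psi=\frac{\sqrt w-1}{\sqrt w+1}
\]
is holomorphic on $\Omega$, satisfies $|\psi|<1$, and has $|\psi|\to1$ at $E$.
Its zeros are the $\zeta_j$.
Hence $\log|\psi|+\sum_jg_\Omega(\cdot,\zeta_j)$ is harmonic on $\Omega$ with boundary values $0$, so it vanishes.
Since $w(0)=\kappa$, we have $\psi(0)=\theta$.
This proves \eqref{eq:sum} and shows that the value $\theta$ is attained in \eqref{eq:ahlfors}.

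Let $\varphi$ be any competitor.
Rotate it so that $\varphi(0)\ge0$, and replace it by $\frac12(\varphi(z)+\overline{\varphi(\bar z)})$.
Then $h=\log\frac{1+\varphi}{1-\varphi}$ is real on $\RR\setminus E$, vanishes at $\infty$, and has $|\operatorname{Im}h|<\pi/2$.
The Poisson formula in the upper half-plane gives
$h(z)=\pi^{-1}\int_E\operatorname{Im}h(t+\mathrm i0)\,(t-z)^{-1}dt$.
Hence $h(0)\le\frac12\int_Edt/|t|=\log\sqrt\kappa$, which means $\varphi(0)\le\theta$.
\end{proof}

\begin{remark}
If $E\subset(0,\infty)$, there is one $\zeta_j$ in each gap between consecutive intervals.
So one solve with $F(\alpha)$, used on the polynomial, collects the Green functions of $d$ different shifts.
Used on the linearization, it collects only that of $\alpha$.
This compares worst cases over $\class(E,1)$. It does not say that the direct method is faster on every single problem.
\end{remark}

\subsection{Hyperbolic Quadratic Polynomials}
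Let $F(\lambda)=\lambda^2A+\lambda B+C$ be hyperbolic with eigenvalues
$\lambda_1^-\le\dots\le\lambda_n^-<\lambda_1^+\le\dots\le\lambda_n^+$, and let $\lambda_n^-<\alpha<\lambda_1^+$.
The linearization
\[
 \mathcal L(\lambda)=\lambda\begin{bmatrix}B&A\\A&0\end{bmatrix}+\begin{bmatrix}C&0\\0&-A\end{bmatrix}
\]
has $\mathcal L(\alpha)\prec0$, since the Schur complement of its block $-A$ is $F(\alpha)\prec0$.
So the same problem belongs to both classes studied in \cite[Section~3]{bl}.
Use the preconditioners $-F(\alpha)^{-1}$ and $-\mathcal L(\alpha)^{-1}$.
The rates given there depend on the ratios $\kappa_F$ and $\kappa_{\mathcal L}$ of the largest to the smallest positive eigenvalue of $F(\alpha)^{-1}F(\lambda_1^+)$ and $\mathcal L(\alpha)^{-1}\mathcal L(\lambda_1^+)$, respectively.
These two numbers can be compared for each individual problem.

\begin{theorem}\label{thm:quad}
Prescribe the $\lambda_i^\pm$, with $n\ge3$ and $\lambda_1^+<\lambda_2^+$, and put $z_i^\pm=(\lambda_i^\pm-\lambda_1^+)/(\lambda_i^\pm-\alpha)$.
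The possible spectra of $F(\alpha)^{-1}F(\lambda_1^+)$ are exactly the spectra of the products $Z_-Z_+$, where $Z_\pm$ is Hermitian with eigenvalues $z_i^\pm$.
For every such $F$,
\[
 \kappa_F\le\frac{z_n^+}{z_1^-}\,\kappa_{\mathcal L}<\kappa_{\mathcal L}=\frac{z_n^-}{z_2^+},
\]
and the first inequality is an equality for some $F$.
\end{theorem}
\begin{proof}
We have $0=z_1^+<z_2^+\le\dots\le z_n^+<1<z_1^-\le\dots\le z_n^-$.
The first assertion is Theorem~\ref{thm:factor} for the normal form.
The positive eigenvalues of $Z_-^{1/2}Z_+Z_-^{1/2}$ lie in $[z_1^-z_2^+,\,z_n^-z_n^+]$, by the Courant--Fischer theorem.
As $n\ge3$, suitable diagonal $Z_\pm$ attain both ends at once.
The eigenvalues of $\mathcal L(\alpha)^{-1}\mathcal L(\lambda_1^+)$ are the $2n$ numbers $z_i^\pm$.
\end{proof}

Theorem~\ref{thm:factor} also tells which overdamped spectra can be produced by a choice of damping when mass and stiffness are given.

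\begin{theorem}
Let $A,C\succ0$ and $\lambda_1^-\le\dots\le\lambda_n^-<\lambda_1^+\le\dots\le\lambda_n^+<0$ be given.
There is a Hermitian $B$ for which $\lambda^2A+\lambda B+C$ is hyperbolic with these eigenvalues if and only if the logarithms of the eigenvalues of $A^{-1}C$ form the spectrum of a sum of two Hermitian matrices with spectra $(\log|\lambda_i^-|)_i$ and $(\log|\lambda_i^+|)_i$.
Such a $B$ is positive definite, and it can be chosen real if $A$ and $C$ are real.
\end{theorem}
\begin{proof}
Two positive definite pairs $(A,C)$ are congruent exactly when their matrices $A^{-1}C$ have the same eigenvalues.
Now apply Theorem~\ref{thm:factor} and Remark~\ref{rk:real}.
Both roots of $x^{\HH}F(\lambda)x$ are negative, so $x^{\HH}Bx>0$.
\end{proof}

\section{Examples}\label{sec:examples}
All three examples are worked out analytically.

\begin{example}
In \cite[Example~4.2]{bl} the eigenvalues are $\pm1,\dots,\pm n$, the other parameters are random, and the preconditioner is $C^{-1}$.
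Suppose that it is applied exactly. Its sign does not affect the search spaces, so this is the case $\alpha=0$ of Theorem~\ref{thm:quad}.
Here $z(i)=(i-1)/i$ and $z(-i)=(i+1)/i$.
Thus $\kappa_{\mathcal L}=4$, and for $n\ge3$ the largest possible $\kappa_F$ is $4(n-1)/(n+1)$.
Diagonal matrices $Z_\pm$ that pair $i+1$ with $-i$ for $i<n$, and $1$ with $-n$, give $\kappa_F=1$.
The unitary group is connected, so the possible values of $\kappa_F$ fill exactly the interval $[1,\,4(n-1)/(n+1)]$.
\end{example}

\begin{example}
Let $d\ge2$, $R\ge3$, $\chi=1$, and $E_j=R^{j-1}[1,1+1/d]$.
Then $\kappa=(1+1/d)^d<e$, so $\theta<1/4$ for all $d$ and $R$. In contrast,
\begin{equation}\label{eq:sep}
 g\le\log(10d)\left(\frac{\log(10d)}{\log(dR)}\right)^{d-1}.
\end{equation}
To see this, let $\gamma$ be the Green function of the complement of $E_1$ with pole at $\infty$.
With $\xi=2d(z-1)-1$ we have $\log|\xi|\le\gamma(z)\le\log(2|\xi|+1)$.
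So $\gamma\le\log(10d)$ for $|z|\le1$, and $\gamma\ge\log(dR)$ for $|z|=R$.
Let $g_j$ be the corresponding Green function for $E_j\cup\dots\cup E_d$, and let $M_j$ be its maximum on $|z|\le R^{j-1}$.
Then $M_d\le\log(10d)$ and $g_j\le g_{j+1}$.
The maximum principle on $\{|z|<R^j\}\setminus E_j$ gives
\[
 g_j(z)\le M_{j+1}\frac{\gamma(z/R^{j-1})}{\log(dR)},\qquad\text{hence}\qquad
 M_j\le M_{j+1}\frac{\log(10d)}{\log(dR)} .
\]
Since $g\le M_1$, \eqref{eq:sep} follows.

The asymptotic ratio of the step counts with and without linearization is $\log(1/\theta)/g$.
For $d=2$ it grows at least like $\log R$.
For $R=100d$ it exceeds $2^{d-1}/\log(10d)$.
\end{example}

\begin{example}
By \cite[Theorem~2.1]{bl}, extended LOBPCG converges to some eigenvalue.
We show that from a random start this need not be the extreme one.
Let $e_j$ be the coordinate vectors of $\RR^n$, let $K=I$, and put
\[
 F(\lambda)=(\lambda^2-9)I+v(\lambda)v(\lambda)^{\TT}+\tfrac{119}{16}e_3e_3^{\TT},\qquad v(\lambda)=\lambda e_1+\sqrt7\,e_2 .
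\]
Since $A_0=I+e_1e_1^{\TT}\succ0$ and $F(0)\prec0$, the polynomial is hyperbolic, with $\chi=2$ for $\alpha=\infty$.
The matrix $F(\lambda)$ has the eigenvalue $2\lambda^2-2$ on $v(\lambda)$, the eigenvalue $\lambda^2-\frac{25}{16}$ on $e_3$, and the eigenvalue $\lambda^2-9$ on their orthogonal complement.
So $\lambda_1^+=1$, $\lambda_2^+=\frac54$, and the other positive eigenvalues equal $3$.

Let $x_0$ be standard Gaussian and $m_0\ge2$.
All limits below are in probability as $n\to\infty$.
We have $\rho_0\to3$, and near $3$ the three matrix eigenvalues are distinct.
The first search space is then almost surely $\subspan\{v(\rho_0),y,e_3\}$, where $y$ is the normalized projection of $x_0$ onto the third eigenspace.
The first two coordinates of $y$ tend to $0$.
The matrix $F(\frac54)$ annihilates $e_3$, and its compression to the orthonormal pair $v(\rho_0)/\|v(\rho_0)\|,\,y$ tends to $\diag(-\frac{55}{256},-\frac{119}{16})\prec0$.
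So with probability tending to $1$, the minimum of $\rho$ on the search space is $\frac54$, attained only on the line of $e_3$.
All later search spaces lie in the first one, and the iteration stays at $\lambda_2^+$ with zero residual.
\end{example}

\section{Conclusions}\label{sec:concl}
The eigenvalues of a hyperbolic polynomial constrain the exactly preconditioned matrix just as they would if the polynomial were a symmetrized product of Hermitian linear factors.
For a fixed shift and a start below the second eigenvalue, the optimal deterministic worst-case factor is \eqref{eq:theta}, and extended LOBPCG with growing degree attains it.
With exact solves and $d\ge2$, single-vector Krylov methods on companion-type linearizations do not.

We have not treated randomized algorithms or block starting vectors, and we make no optimality claim for a fixed Krylov degree.
Our constants are independent of the dimension but depend on the intervals, so the comparison of step counts is asymptotic in the accuracy.

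\appendix
\section{A lemma on rescaling the spectral zones}\label{app:scale}
Realizability and the intervals $J_j$ are as in Theorem~\ref{thm:factor}. The numbering of the zones plays no role here.

\begin{lemma}\label{lm:scale}
\begin{enumerate}
\item A limit of realizable data is realizable, provided that its intervals $J_j$ are disjoint.
\item Let $(z^{(1)},\dots,z^{(d)};\nu)$ be realizable.
Let $\sigma_1,\dots,\sigma_d>0$ be such that the intervals $\sigma_jJ_j$ are disjoint and lie on the real line in the same order as the $J_j$.
Then $(\sigma_1z^{(1)},\dots,\sigma_dz^{(d)};\ \sigma_1\cdots\sigma_d\,\nu)$ is realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
In item~1, the coefficients of the realizing polynomials are bounded, by Vieta's formulas for $x^{\HH}F(z)x$.
Take a convergent subsequence.
For its limit, every $x^{\HH}F(z)x$ has a root in each of the disjoint intervals $J_j$.
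So the limit is hyperbolic, and by continuity of eigenvalues it has the limiting data.

Item~2 is trivial for $d=1$, so let $d\ge2$.
List all eigenvalues of $F$ as $z_1,\dots,z_{dn}$.
Call a monic hyperbolic $F$ \emph{regular} if the $z_i$ are distinct and nonzero, the $\nu_k$ are distinct, and every Hermitian matrix commuting with all coefficients is scalar.

\emph{Step 1: near a regular $F$, the map $F\mapsto(\log|z_i|,\log|\nu_k|)$ is a submersion into the hyperplane}
\begin{equation}\label{eq:hyper}
 \sum_i\log|z_i|=\sum_k\log|\nu_k| .
\end{equation}
Hyperbolicity is an open condition, the map is smooth, and \eqref{eq:hyper} holds because $\det F(z)=\prod_i(z-z_i)$.
It suffices to show that every real linear relation
\[
 \sum_i\xi_i\,\delta\log|z_i|=\sum_k\eta_k\,\delta\log|\nu_k|
\]
among the differentials has all its coefficients equal.

Let $u_i$ be an eigenvector for $z_i$, and let $R_i=u_iu_i^{\HH}/(u_i^{\HH}F'(z_i)u_i)$ be the residue of $F^{-1}$ at $z_i$.
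Let $D$ be the Hermitian matrix that acts as $\eta_k$ on the eigenvector of $F(0)$ belonging to $\nu_k$.
First-order perturbation theory turns the relation into
\[
 -\sum_i\frac{\xi_i}{z_i}\tr\bigl(R_i\,\delta F(z_i)\bigr)=\tr\bigl(DF(0)^{-1}\delta F(0)\bigr).
\]
Take $\delta F(z)=z^lY$ with $0\le l<d$ and arbitrary Hermitian $Y$.
Since $R_i$ and $DF(0)^{-1}$ are Hermitian, we obtain
\[
 -\sum_i\frac{\xi_i}{z_i}R_i=DF(0)^{-1},\qquad \sum_i\xi_iz_i^{\,l}R_i=0\quad(0\le l\le d-2).
\]
Thus $S(z)=\sum_i\xi_iR_i/(z-z_i)$ satisfies $S(0)=DF(0)^{-1}$, and $S(z)=O(z^{-d})$ at infinity.
Because $R_iF(z_i)=F(z_i)R_i=0$, the functions $SF$ and $FS$ are entire.
They are bounded, hence constant, and at $z=0$ both equal $D$.
Therefore $FD=FSF=DF$.
By regularity, $D=\eta I$ for a scalar $\eta$.
Then $S=\eta F^{-1}$, and comparing residues gives $\xi_i=\eta$ for all $i$.

\emph{Step 2: generic data are realized only by regular polynomials.}
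Call the data \emph{generic} if the $z_i$ are distinct and nonzero, the $\nu_k$ are distinct and nonzero, and
\begin{equation}\label{eq:walls}
 \sum_{j=1}^d\sum_{i\in I_j}\log|z_i^{(j)}|\ne\sum_{k\in I_0}\log|\nu_k|
\end{equation}
for all index sets with $0<|I_0|=|I_1|=\dots=|I_d|<n$.
Suppose that a nonscalar Hermitian matrix commutes with all coefficients of $F$.
Then one of its eigenspaces reduces $F$ and has dimension $r$ with $0<r<n$.
The restriction of $F$ to this subspace is monic and hyperbolic, so it has $r$ eigenvalues in each zone.
The identity \eqref{eq:hyper} for the restriction contradicts \eqref{eq:walls}.

\emph{Step 3: item~2 holds for generic data.}
The vectors $\sigma$ allowed in item~2 form a convex set $\Sigma$ that contains $(1,\dots,1)$.
Rescaling adds $r\sum_j\log\sigma_j$ to both sides of \eqref{eq:walls}, where $r=|I_0|$.
So it preserves genericity, and it also preserves \eqref{eq:hyper} and all signs.
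The set of $\sigma\in\Sigma$ for which the rescaled data are realizable is nonempty.
It is closed in $\Sigma$ by item~1, and open by Steps~1 and~2.
Hence it is all of $\Sigma$.

\emph{Step 4: general data.}
Each condition in the definition of regularity fails only on a real algebraic subset of the space of coefficients, and each of these subsets is proper.
For the conditions on eigenvalues, diagonal polynomials show this.
For the commutant, take $A_d$ diagonal with distinct entries and $A_{d-1}$ with all entries equal to $1$.
Thus regular polynomials are dense among the monic hyperbolic ones.
The equalities excluded in \eqref{eq:walls} define finitely many proper subspaces of the hyperplane \eqref{eq:hyper}.
By Step~1, polynomials with generic data are therefore dense as well.
Approximate a realizing $F$ by such polynomials.
The given $\sigma$ is allowed for all sufficiently close approximants.
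Apply Step~3 to them and pass to the limit by item~1.
\end{proof}

\section{The claim in the proof of Theorem~\ref{thm:lin}}\label{app:claim}
\begin{proof}[Proof of \eqref{eq:claim}]
Let $\|x_0\|=1$ and $\mu=\rho(x_0)$.
If $\mu=0$, then $\Lambda(0)\otimes x_0$ is in the kernel of $L$, so $x=x_0$ is a multiple of $u$. Assume $\mu>0$.

For every $y$ we have $(zI-L)(\Lambda(z)\otimes y)=(0,\dots,0,F(z)y)$.
Using this at $z$ and at $\mu$, we find
\[
 (zI-L)^{-1}(\Lambda(\mu)\otimes x_0)=\frac{\Lambda(\mu)\otimes x_0-\Lambda(z)\otimes F(z)^{-1}F(\mu)x_0}{z-\mu}.
\]
The first block is $F(z)^{-1}\Phi(z)x_0$, where
\[
 \Phi(z)=\frac{F(z)-F(\mu)}{z-\mu}=\sum_{l<d}z^l\Phi_l,\qquad\|\Phi_l\|\lesssim1 .
\]
By the residue theorem,
\[
 x=\sum_\zeta q(\zeta)R_\zeta\Phi(\zeta)x_0,\qquad R_\zeta=U_\zeta\bigl(U_\zeta^{\HH}F'(\zeta)U_\zeta\bigr)^{-1}U_\zeta^{\HH}.
\]
Here $\zeta$ runs over the distinct eigenvalues, the columns of $U_\zeta$ form a basis of $\ker F(\zeta)$, and $R_\zeta$ is the residue of $F^{-1}$ at the semisimple eigenvalue $\zeta$.

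The derivative of $y^{\HH}F(z)y$ at a root has a sign that depends only on the zone.
So the $R_\zeta$ in one zone are semidefinite of one sign.
Their sum is $(2\pi\mathrm i)^{-1}\oint F(z)^{-1}dz$, taken over a fixed contour that encloses exactly one of $[0,b_1],E_2,\dots,E_d$ and avoids all of them.
On this contour $|y^{\HH}F(z)y|\gtrsim\|y\|^2$, so the sum has norm $\lesssim1$.
It follows that
\[
 \Bigl\|\sum_{\zeta\ne0}q(\zeta)\zeta^lR_\zeta\Bigr\|\lesssim\|q\|_E\qquad(0\le l<d).
\]
Hence the terms with $\zeta\ne0$ add up to a vector $e$ with $\|e\|\lesssim\|q\|_E$.

The term with $\zeta=0$ is $\xi u$, where
\[
 \xi=\frac{u^{\HH}F(\mu)x_0}{\mu\,u^{\HH}F'(0)u}.
\]
As $|u^{\HH}F'(0)u|\lesssim1$, it remains to show that $|u^{\HH}Hx_0|\gtrsim\mu$ for $H=H(\mu)$.
Let $v$ be a unit eigenvector of $H$ for $\nu_1$.
The vector $y=(v^{\HH}x_0)u-(v^{\HH}u)x_0$ is orthogonal to $v$, so $y^{\HH}Hy\ge0$ by \eqref{eq:nu}.
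Since $x_0^{\HH}Hx_0=0$, expanding this inequality gives
\[
 2\,|v^{\HH}x_0|\,|u^{\HH}Hx_0|\ge-|v^{\HH}x_0|^2\,u^{\HH}Hu .
\]
Finally, $-u^{\HH}Hu\sim\mu$ by \eqref{eq:form}, and $|v^{\HH}x_0|\gtrsim1$ by \eqref{eq:angles}.
\end{proof}

\end{document}
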